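\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf Persistence and Creation of Chattering in Singular Optimal Control with a Total Variation Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Penalizing the total variation of the control is an established remedy for chattering. We determine what a small penalty does near a singular arc of order $q$ of a nonlinear single-input control-affine problem, for a notion of order which includes the intrinsic one. The unpenalized solution and its multiplier are assumed unique, and the multiplier normal. We also assume the strengthened Kelley condition, and that the singular control is interior, has nonzero slope at both ends, and has $N$ critical points, all nondegenerate. We prove that the arc splits into exactly $N+1$ singular arcs. For $q=1$ the penalized control has finitely many jumps near them. For every $q\ge2$, each chattering junction survives as an accumulation point of jumps, and the penalty creates two new accumulation points at each critical point. The jumps accumulate geometrically. For $q=2$ their limiting ratio $\rho$ satisfies $\rho+1/\rho=1+\sqrt6$, independently of the system and the weight.
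\end{abstract}

\section{Introduction}

The double integrator is the classical setting for chattering. Fuller \cite{Fuller} found that the bounded control which minimizes the integral of the squared position switches infinitely often before the system comes to rest. The same behaviour occurs in nonlinear problems at the ends of singular arcs of even order \cite{MP,ZB}, for instance in spacecraft manoeuvres \cite{ZTC}. Such controls cannot be implemented exactly, and they obstruct shooting methods.

A natural response is to make variation of the control costly. Kaya \cite{Kaya} minimized energy plus total variation for the double integrator. He obtained a control with three pieces, which tends to a control with one switching as the weight grows, and he proposed the study of more general, including nonconvex, problems. Caponigro, Ghezzi, Piccoli and Tr\'elat \cite{CGPT} introduced the same penalty as a regularization of chattering, and proved convergence as the weight tends to zero. It is now used in computing singular controls \cite{AAMH}.

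In \cite{CGPT} chattering means infinite total variation, which the penalty excludes. For implementation and shooting, however, one needs finitely many arcs. Finite variation is sometimes taken to imply this \cite[Section~4.4]{Piccoli}. The implication is valid for bang--bang controls, but a penalized control need not be bang--bang.

We settle the question near a nondegenerate singular arc of any order $q$, under Assumptions (A0)--(A3) below. For $q=1$, a small penalty leaves finitely many arcs. For $q\ge2$, it removes none of the accumulation points of switchings at the ends of the arc. It also creates two more at each extremum of the singular control, where the unpenalized control is smooth. Thus an interior singular arc of even order with $N$ extrema gives rise to exactly $2N+2$ accumulation points, for every sufficiently small weight. In Fuller's own example the penalty does give finitely many jumps, because the singular control there is constant.

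Several ideas are borrowed. The additional adjoint variable $\eta$ is that of \cite{Kaya}. It leads to a two-obstacle problem, as in higher-order total variation denoising \cite{SDN}. For $q=2$, the limit problem at a junction is Robbins' problem with a third-order state constraint \cite{Robbins}, and its self-similar solution is due to him. We also use P\'olya's factorization of differential operators \cite{Polya} and the doubling argument of \cite{PQS}. The main new steps are to show that exact singular arcs survive the penalty, and that leaving them with finitely many jumps is impossible in the situations above, for either parity of $q$.

Section~2 describes the unpenalized problem. In Section~3 we derive optimality conditions and estimates for the penalized problem and prove the two theorems. Section~4 returns to the double integrator, and Section~5 lists open problems.

\section{Singular Control}

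For $\alpha\ge0$, consider
\[
(\mathrm P_\alpha)\ \left\{\begin{array}{rl}
\min & G(x(1))+\alpha\tv(u)\\[1mm]
\mbox{subject to} & \dot x=f_0(x)+u\,f_1(x),\quad |u|\le1,\quad x(0)=x_0,\quad \Psi(x(1))=0.
\end{array}\right.
\]
The data are smooth, and all trajectories from $x_0$ are assumed to stay in a fixed compact set. Running costs and time dependence are covered by adding states. For $\alpha=0$ the control is merely measurable. Functions of bounded variation are taken right-continuous, $du=du^+-du^-$ is the Jordan decomposition, and $\tv(u)=|du|((0,1))$.

Let $\lambda$ be the adjoint vector and $\xi=(x,\lambda)$. We write the state and adjoint equations of the Hamiltonian $\langle\lambda,f_0+uf_1\rangle$ as
\begin{equation}\label{ham}
\dot\xi=X_0(\xi)+u\,X_1(\xi).
\end{equation}
Put $\phi_0=\langle\lambda,f_1(x)\rangle$ and $\phi_{j+1}=X_0\phi_j$, where vector fields act as derivations. The switching function is $\phi(t)=\phi_0(\xi(t))$. A \emph{multiplier} of a solution of $(\mathrm P_0)$ is a pair $(\omega_0,\omega)\ne0$, $\omega_0\ge0$, such that the adjoint vector with
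\begin{equation}\label{trans}
\lambda(1)=\omega_0\nabla G(x(1))+D\Psi(x(1))^T\omega
\end{equation}
satisfies $\phi u=-|\phi|$ a.e. Our first assumption is the following.
\begin{itemize}
\item[(A0)] Problem $(\mathrm P_0)$ has a unique solution $u^*$. Its multiplier is unique up to a positive factor, and has $\omega_0>0$.
\end{itemize}
Let $\xi^*$ correspond to $\omega_0=1$. A \emph{singular arc} is a maximal interval of positive length on which $\phi=0$. Fix a singular arc $[\tau_-,\tau_+]$ of $\xi^*$, and assume the following on a neighbourhood $\Omega$ of $\xi^*([\tau_-,\tau_+])$.
\begin{itemize}
\item[(A1)] The arc has \emph{order} $q\ge1$: for $0\le j\le2q-2$, the function $X_1\phi_j$ is a linear combination of $\phi_0,\dots,\phi_j$ with smooth coefficients. The strengthened Kelley condition $\kappa:=(-1)^qX_1\phi_{2q-1}>0$ holds.
\item[(A2)] The singular feedback $\sigma:=(-1)^{q+1}\phi_{2q}/\kappa$ satisfies $|\sigma|<1$.
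\end{itemize}
Along any solution of \eqref{ham} in a compact subset of $\Omega$, the vector $y=(\phi_0,\dots,\phi_{2q-1})$ then satisfies
\begin{equation}\label{chain}
\dot y=B(t)\,y+(-1)^q\kappa\,(u-\sigma)\,e.
\end{equation}
Here $e$ is the last unit vector, and $B$ is bounded, with ones on the superdiagonal and zeros above it. Hence $u=\sigma(\xi)$ on singular arcs, and the flow of $X_0+\sigma X_1$ preserves $\Sigma:=\{\xi\in\Omega:y=0\}$. The slope of a singular control is $\gamma:=(X_0+\sigma X_1)\sigma$. The last assumption concerns $\dot u^*=\gamma(\xi^*)$.
\begin{itemize}
\item[(A3)] The function $\gamma(\xi^*(t))$ is nonzero at $\tau_\pm$, and its zeros $\theta_1<\dots<\theta_N$ in $(\tau_-,\tau_+)$ are simple. The case $N=0$ is allowed.
\end{itemize}

\begin{remark}
The first part of (A1) holds for intrinsic order $q$, where these functions $X_1\phi_j$ vanish identically \cite{ZTC}. It is also unchanged by feedback transformations. It therefore holds for all systems $\dot w=F(w,x_1)$, $x_1^{(q)}=F_0+F_1u$, with $F_0$ and $F_1\ne0$ smooth functions of the whole state.
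\end{remark}

We say that $u^*$ \emph{chatters at} $\tau_+$ if $\tau_+<1$ and $u^*$ is not a.e.\ constant on any interval $(\tau_+,\tau_++\varepsilon)$. The definition at $\tau_-$ is symmetric. For even $q$, chattering occurs at each end lying in $(0,1)$, as is classical \cite{MP}. Indeed, a constant value after $\tau_+$ would have to be $\pm1$, and by \eqref{chain} $\phi$ would then have the sign of $u^*$.

\section{Penalization of Total Variation}

\subsection{Optimality Conditions}

For $\alpha>0$, an \emph{$\alpha$-extremal} is a solution $(\xi,u)$ of \eqref{ham}, with $|u|\le1$ of bounded variation, together with a Lipschitz function $\eta$ such that
\begin{equation}\label{ext}
|\eta|\le\alpha,\qquad \eta=\pm\alpha\ \mbox{ on }\supp du^\pm,\qquad \nu u=|\nu|\ \mbox{ a.e., where }\nu:=\dot\eta-\phi.
\end{equation}
In particular, $\dot\eta=\phi$ a.e.\ where $|u|<1$.

\begin{lemma}[Convergence of the extremals]\label{conv}
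Under {\rm(A0)}, Problem $(\mathrm P_\alpha)$ has a solution for each $\alpha>0$. For small $\alpha$, every solution lifts to an $\alpha$-extremal with $\eta(0)=\eta(1)=0$. As $\alpha\to0$, these satisfy $u\rightharpoonup u^*$ in $L^2$ and $\xi\to\xi^*$ uniformly.
\end{lemma}

\begin{proof}
Let $U=\{u:|u|\le1\}$ and $E(u)=\Psi(x(1))$. No multiplier has $\omega_0=0$, so, by separation, $0$ is interior to $E'(u^*)(U-u^*)$. Choose $v_i\in U$ such that the points $E'(u^*)(v_i-u^*)$ are the vertices of a simplex with $0$ in its interior. For small $\varepsilon$, the map
\[
\vartheta\mapsto\varepsilon^{-1}E\Big(u^*+\varepsilon\sum\vartheta_i(v_i-u^*)\Big)
\]
on the standard simplex is uniformly close to the affine parametrization of that simplex. This remains true when $u^*$ and the $v_i$ are replaced by close step approximations in $U$. By Brouwer's theorem the map then has a zero. Thus $u^*$ is an $L^2$-limit of feasible step functions. Existence follows from Helly's theorem, and the optimal values converge. Since trajectories depend continuously on $u\in U$ in the weak topology, uniqueness gives $u\rightharpoonup u^*$.

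Apply the multiplier rule \cite{IT} on the convex set $\{(v,r):v\in U,\ r\ge\tv(v)\}$. It gives a unit vector $(\omega_0,\omega)$, $\omega_0\ge0$, such that, with \eqref{trans}, $u$ minimizes $\int\phi v+\omega_0\alpha\tv(v)$ over $U$. Testing with step functions shows that every limit of these vectors is a multiplier of $u^*$. So we can normalize $\omega_0=1$ for small $\alpha$, and then $\xi\to\xi^*$.

Truncation does not increase total variation. Therefore $u$ also minimizes
\[
\int\phi v+\|\phi\|_\infty\int(|v|-1)^++\alpha\tv(v)
\]
over $L^2$. The last term is the support function of the closed convex set $\{-\dot\eta:\eta\in H^1_0,\ |\eta|\le\alpha\}$, and the other terms are continuous. The subdifferential sum rule gives $\phi+\nu-\dot\eta=0$, with $\nu$ bounded, $\nu u=|\nu|$ and $\int\eta\,du=\alpha\tv(u)$. This is \eqref{ext}.
\end{proof}

Let $S=\supp du$, and let $S'$ be the set of accumulation points of $S$. Outside $S'$ the control is locally a step function. By \eqref{ext}, $u$ is nondecreasing on intervals where $\eta>-\alpha$, and nonincreasing on intervals where $\eta<\alpha$. Conditions \eqref{ext} and (A1)--(A3) are preserved by changing the signs of $(u,f_1,\eta)$. They are also preserved by reversing time and changing the signs of $(f_0,f_1,\lambda,\eta)$. We use these two symmetries freely.

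\begin{lemma}\label{zero}
One has $\phi=0$ on $S$.
\end{lemma}

\begin{proof}
Let $t\in\supp du^+$, so that $\eta(t)=\alpha$ and $u$ is nondecreasing near $t$. Just after $t$ we have $u>-1$, hence $\dot\eta\ge\phi$. Just before $t$ we have $u<1$, hence $\dot\eta\le\phi$. Either sign of $\phi(t)$ would therefore contradict $\eta\le\alpha$.
\end{proof}

\subsection{Reduction to an Obstacle Problem}

Consider an $\alpha$-extremal in a fixed compact subset of $\Omega$, near a time $t_0$. Solve
\[
\dot P=DP-PB,\qquad P(t_0)=\mathrm{Id},
\]
where the only nonzero entries of $D$ are $D_{j,j+1}=p_j:=P_{jj}/P_{j+1,j+1}$, $1\le j<2q$. The right-hand side is lower triangular whenever $P$ is. So there is a lower triangular solution, with diagonal entries in $[1/2,2]$, on an interval whose length depends only on the compact set. Put $k=q+1$ and
\begin{gather*}
z=z_0=\alpha-\eta,\qquad (z_1,\dots,z_{2q})=-Py,\qquad m=\exp\int_{t_0}^t(X_1\sigma)(\xi),\\
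W=m\,(u-\sigma),\quad \mu=m\,du,\quad g=m\gamma,\quad p_0=1/P_{11},\quad p_{2q}=\kappa P_{2q,2q}/m.
\end{gather*}
Then $z_1=-P_{11}\phi$ and $\dot z=p_0z_1-\nu$. From \eqref{chain} and $\dot\sigma=\gamma+(u-\sigma)X_1\sigma$ we get
\begin{equation}\label{nf}
\dot z_j=p_jz_{j+1}\ \ (1\le j<2q),\qquad \dot z_{2q}=(-1)^kp_{2q}W,\qquad dW=\mu-g\,dt.
\end{equation}
The functions $p_j$ and $m$ are Lipschitz and lie between positive constants, uniformly in the extremal. The next two lemmas refer to an interval on which \eqref{nf} holds. They allow the control bounds to be active.

\begin{lemma}\label{flat}
If $t\in S'$, then $z_1(t)=\dots=z_{2q}(t)=0$. If also $g(t)>0$, then $z(t)=0$ and $W(t-)\le0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{zero} and Rolle's theorem, zeros of each of $z_1,\dots,z_{2q}$ accumulate at $t$ from one side. On that side $W$ has no strict constant sign near $t$. So it tends to $0$ there and is not strictly monotone. Let $g(t)>0$. If $\eta(t)=-\alpha$, then $W$ would be strictly decreasing near $t$. Hence $\eta(t)=\alpha$ and $W(t-)\le W(t+)$, and one of these limits is $0$.
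\end{proof}

\begin{lemma}[Exit without chattering]\label{exit}
Suppose that $z_0,\dots,z_{2q}$ and $W$ vanish just before $b$, that $g>0$ on $(b,b')$, and that $u$ is constant just after $b$. Then $u$ is nonincreasing on $(b,b')$, and $S$ has at most one point there.
\end{lemma}

\begin{proof}
Let $c$ be the first point of $\supp du^+$ in $(b,b')$, or $c=b'$ if there is none. Then $W$ is strictly decreasing on $(b,c)$, so $z_{2q}$ has at most two zeros in $[b,c]$. Suppose that in $(b,c]$ the function $z_1$ has two zeros, or a zero shared with $z_2$. Then $z_2$ vanishes at $b$ and at two further points. By repeated use of Rolle's theorem so does $z_{2q}$, a contradiction. If $c=b'$, Lemma~\ref{zero} now finishes the proof.

If $c<b'$, then $c$ is the only zero of $z_1$ in $(b,c]$, and $c\notin S'$ by Lemma~\ref{flat}. Thus $u$ is constant on $(b,c)$ and jumps upwards at $c$, so the constant is less than $1$. It is at least $\sigma(\xi(b))>-1$, because $\eta(b)=\alpha$. Hence $\nu=0$ on $(b,c)$. But then $z(b)=z(c)=0$ gives another zero of $z_1$, a contradiction.
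\end{proof}

On intervals where $|u|<1$ we have, with $h=2\alpha$,
\begin{equation}\label{obs}
\dot z=p_0z_1,\qquad 0\le z\le h,\qquad z=0\mbox{ on }\supp\mu^+,\qquad z=h\mbox{ on }\supp\mu^-.
\end{equation}
We call \eqref{nf}--\eqref{obs} the \emph{obstacle system}, for any positive continuous $p_j$ and locally bounded $g$. If $\mu\ge0$, then $h$ can be replaced by any positive upper bound of $z$, or by $\infty$. Where $g\ge0$, one solution is $z=0$, $\mu=g\,dt$. For constant coefficients, the equations read $(-1)^kz^{(2k-1)}=pW$ and $dW=\mu-g\,dt$, with $p=\prod p_j$. The system keeps its form under the rescaling
\begin{equation}\label{scale}
t=t_0+\ell s,\qquad \hat z_j=\frac{z_j}{A\ell^{2q+1-j}},\qquad \hat W=\frac WA,\qquad \hat g=\frac{\ell g}A,\qquad \hat h=\frac h{A\ell^{2q+1}}.
\end{equation}

\begin{lemma}[Uniqueness and compactness]\label{cpt}
{\rm(i)} Two solutions on a compact interval, with the same constant coefficients and the same $g$ and $h$, coincide if $z,\dots,z^{(k-1)}$ agree at both ends.

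{\rm(ii)} Consider a sequence of solutions with $h\ge1$, with $z$, $W$, $g$ locally uniformly bounded, and with the $p_j$ tending locally uniformly to positive constants. A subsequence converges to a solution with constant coefficients. The $z_j$ converge locally uniformly, $g$ and $\mu$ weakly$^*$, and $W$ at each continuity point of its limit.
\end{lemma}

\begin{proof}
(i) Let $\zeta=z-\tilde z$. Integration by parts and \eqref{obs} give $\int(\zeta^{(k)})^2=p\int\zeta\,d(\mu-\tilde\mu)\le0$.

(ii) By the mean value theorem and induction on $j$, each fixed subinterval contains a point at which $z_j$ is uniformly bounded. Integrating from $j=2q$ downwards shows that all $z_j$ are locally uniformly bounded and Lipschitz. On short intervals $z$ therefore cannot touch both obstacles, so $W+\int g$ is monotone there. The Arzel\`a--Ascoli and Helly theorems give the convergence. On compact sets where the limit of $z$ is positive, $\mu\le0$ eventually. The upper obstacle is treated in the same way, so \eqref{obs} passes to the limit.
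\end{proof}

\subsection{Interior Estimates}

Let $\chi_R(s)=\chi_1(s/R)$, where $\chi_1\ge0$ is smooth, compactly supported and equal to $1$ on $[-1,1]$. If $\psi,\dots,\psi^{(r)}$ are bounded on $\R$, then
\begin{equation}\label{cut}
\int(\chi_R\psi)^{(r)}\psi^{(r)}=\int\chi_R\,(\psi^{(r)})^2+O(1/R).
\end{equation}
Indeed, the term with one derivative on $\chi_R$ equals $-\frac r2\int\chi_R''(\psi^{(r-1)})^2$, and the other error terms contain at least two derivatives of $\chi_R$.

The first estimate makes the control bounds inactive inside a singular arc.

\begin{lemma}\label{unif}
Let $\alpha_n\to0$, and let $\xi_n$ belong to $\alpha_n$-extremals and converge uniformly on an open interval to a curve in $\Sigma$. Then $u_n-\sigma(\xi_n)\to0$ locally uniformly.
\end{lemma}

\begin{proof}
For a constant $c\in[-1,1]$, \eqref{ext} gives $\phi\,(u-c)\le\dot\eta\,(u-c)$. Integrating by parts against a test function $\chi\ge0$ yields
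\begin{equation}\label{vi}
\int\chi\,\phi\,(u-c)+\alpha\int\chi\,|du|\le\alpha\int|\dot\chi|\,|u-c|.
\end{equation}
Put $M_n=\max_{0\le j<2q}|\phi_j(\xi_n)|^{1/(2q-j)}$, so that $\varepsilon_n:=\sup M_n\to0$. We claim that $M_n=o(\alpha_n^{1/(2q+1)})$ locally uniformly.

Otherwise, along a subsequence, $\alpha_n/M_n(t_n)^{2q+1}$ is bounded for some $t_n$ in a compact subinterval. Let $R_n=\varepsilon_n^{-1/2}$. As long as some $t$ with $|t-t_n|\le R_nM_n(t_n)$ has $M_n(t)>2M_n(t_n)$, replace $t_n$ by $t$. This doubling process stops, after a total displacement of at most $2R_n\varepsilon_n\to0$. With $\ell_n=M_n(t_n)$, define
\[
\psi_n(s)=\ell_n^{-2q}\phi_0(\xi_n(t_n+\ell_ns)),\qquad v_n(s)=u_n(t_n+\ell_ns),\qquad \beta_n=\alpha_n/\ell_n^{2q+1}.
\]
The functions $\ell_n^{j-2q}\phi_j(\xi_n)$, $j<2q$, are uniformly bounded for $|s|\le R_n$. In the rescaled form of \eqref{chain}, the lower triangular part of $B$ contributes $O(\ell_n)$. So a subsequence has limits $\psi$, $v$, $\beta$, where $\psi\in W^{2q,\infty}(\R)$ has a nonzero $(2q-1)$-jet at $0$ and
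\[
(-1)^q\psi^{(2q)}=\kappa_0(v-\sigma_0),\qquad \kappa_0>0,\quad|\sigma_0|<1.
\]
Inequality \eqref{vi} holds for $(\psi_n,v_n,\beta_n)$ in place of $(\phi,u,\alpha)$. If $\beta>0$, it bounds the variation of $v_n$ locally, so $v_n\to v$ in $L^1_{\rm loc}$. Hence it passes to the limit, with the $\beta$-terms omitted if $\beta=0$. Taking $c=\sigma_0$ and using \eqref{cut}, we get
\[
\kappa_0^{-1}\int\chi_R(\psi^{(q)})^2+\beta\int\chi_R|dv|\le\beta\int|\chi_R'|\,|v-\sigma_0|+O(1/R).
\]
The right-hand side is bounded. So, if $\beta>0$, then $v$ has limits at $\pm\infty$, and these equal $\sigma_0$ because $\psi^{(2q-1)}$ is bounded. In either case the right-hand side tends to $0$. Thus $\psi$ is constant and $v=\sigma_0$. Taking $c=\pm1$ and $R\to\infty$ now gives $\psi\,(\sigma_0\mp1)\le0$, so $\psi=0$. This contradiction proves the claim.

Finally, rescale in the same way about arbitrary points $t_n$ of a compact subinterval, with $\ell_n=\alpha_n^{1/(2q+1)}$ and hence $\beta_n=1$. By the claim and \eqref{chain}, along a subsequence $\psi_n\to0$ and $v_n\rightharpoonup\sigma_0$. As before, $v_n\to\sigma_0$ in $L^1_{\rm loc}$. Then \eqref{vi} gives $\int\chi|dv_n|\to0$, and so $v_n(0)\to\sigma_0$.
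\end{proof}

The second estimate produces exact singular arcs.

\begin{lemma}\label{est}
For each $K\ge1$ there are $C,\delta>0$ with the following property. Consider a solution of the obstacle system on $|t-t_0|<L$, with $h<\infty$, $K^{-1}\le p_j\le K$, $|\dot p_j|\le K/L$ and $|g|\le K\Gamma$ for some $\Gamma>0$. Then, for $|t-t_0|<L/2$,
\begin{itemize}
\item[\rm(i)] $|W|\le C\Gamma L$, if $h\le K\Gamma L^{2k}$;
\item[\rm(ii)] $z=W=0$, if $g\ge\Gamma/K$ and $h\le\delta\,\Gamma L^{2k}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{scale} we may take $t_0=0$ and $L=\Gamma=1$. In (ii) it suffices to prove $W=0$, since then $\mu=g\,dt$ forces $z=0$. If the lemma fails, there are solutions and points $|t_n|<1/2$ such that $|W_n(t_n)|\to\infty$ in case (i), or $h_n\to0$ and $W_n(t_n)\ne0$ in case (ii). Put
\[
\ell_n(A)=\min\{A,\ (h_n/A)^{1/(2q+1)}\}.
\]
If $A_0=|W_n(t_n)|$ and $A_{i+1}\ge2A_i$, then $\sum_i\ell_n(A_i)\le\varepsilon_n\to0$. Here $\varepsilon_n$ is a constant multiple of $A_0^{-1/(2q+1)}$ in case (i), and of $h_n^{1/(2k)}$ in case (ii). Apply the doubling process to $|W_n|$, with radius $R_n\ell_n(|W_n(t_n)|)$ and $R_n=\varepsilon_n^{-1/2}$. It stays in a compact subinterval, on which $W_n$ is bounded, so it stops.

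Rescale about the final point $t_n$ with $A=|W_n(t_n)|$ and $\ell=\ell_n(A)$. Then $|\hat W(0)|=1$, $|\hat W|\le2$ on $[-R_n,R_n]$, and $\hat h\ge1$. In case (i), $\hat h=1$ for large $n$, and $\hat g\to0$. In case (ii), $0\le\hat g\le K$, and either $\hat h=1$ or $\hat g\ge1/K$.

If $\hat h=1$, then $\hat z$ is bounded. If $\hat g\ge1/K$, every subinterval longer than $4K$ meets $\supp\hat\mu^+$, since otherwise $\hat W$ would drop by more than $4$. Such a subinterval contains a zero of $\hat z$. By Rolle's theorem, each $\hat z_j$ then vanishes somewhere in every subinterval of a fixed length, and integration again bounds $\hat z$ uniformly.

Lemma~\ref{cpt}(ii) gives a bounded limit $(Z,V)$ of $(\hat z,\hat W)$ on $\R$, with $g\ge0$. The intermediate derivatives of $Z$ are bounded by interpolation. By \eqref{obs}, $Z\,dV\le0$, so \eqref{cut} gives $\int\chi_R(Z^{(k)})^2\le O(1/R)$. Thus $Z$ is constant and $V=0$. By Lemma~\ref{cpt}(ii), $\hat W(0)\to0$, a contradiction.
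\end{proof}

\subsection{Solution for Small Weights}

We call an end of a singular arc a \emph{Fuller point} if jumps of the control accumulate at it. Put $\theta_0=\tau_-$ and $\theta_{N+1}=\tau_+$.

\begin{theorem}[Persistence and creation of chattering]\label{main}
Assume {\rm(A0)--(A3)}. There is a closed neighbourhood $I$ of $[\tau_-,\tau_+]$ in $[0,1]$ such that, for all sufficiently small $\alpha>0$, every solution $u$ of $(\mathrm P_\alpha)$ has the following properties.
\begin{itemize}
\item[\rm(a)] There are exactly $N+1$ singular arcs $[a_i,b_i]\subset(0,1)$, $0\le i\le N$, in $I$. Inside each, $u$ is smooth and strictly monotone. On the rest of $I$ it is locally a step function. As $\alpha\to0$, one has $a_i\to\theta_i$ and $b_i\to\theta_{i+1}$, and $a_i-b_{i-1}$ stays between two positive multiples of $\alpha^{1/(2q+3)}$.
\item[\rm(b)] If $q\ge2$, then $b_{i-1}$ and $a_i$ are Fuller points for $1\le i\le N$.
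\item[\rm(c)] If $u^*$ chatters at $\tau_-$, then $a_0$ is a Fuller point. If $u^*$ chatters at $\tau_+$, then $b_N$ is a Fuller point.
\end{itemize}
In particular, if $q$ is even and $0<\tau_-<\tau_+<1$, the jumps of $u$ have exactly $2N+2$ accumulation points in $I$.
\end{theorem}

\begin{proof}
We use the extremals of Lemma~\ref{conv}, and pass to subsequences of $\alpha\to0$ without changing notation.

\emph{Step 1: survival of the arcs.} Lemma~\ref{unif}, followed by Lemma~\ref{est}(ii) with $h=2\alpha$, gives the following statement.
\begin{quote}
$(*)$ If $\alpha$-extremals converge uniformly near $t$ to a curve in $\Sigma$ with $\gamma>0$ at $t$, then $\phi=0$ and $\eta=\alpha$ on a fixed neighbourhood of $t$, for small $\alpha$.
\end{quote}
By $(*)$ and its mirror image for $\gamma<0$, any given compact subinterval of $(\theta_i,\theta_{i+1})$ eventually lies in one singular arc $[a_i,b_i]$. By the maximality of $[\tau_-,\tau_+]$, these arcs eventually lie in any given neighbourhood of it. On each of them $u=\sigma(\xi)$, and $\eta$ is constant, equal to $\pm\alpha$, with $\pm\gamma\ge0$. They avoid $0$ and $1$, where $\eta=0$.

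\emph{Step 2: the outer ends.} By symmetry, consider $\tau_+$ and assume $\gamma(\xi^*(\tau_+))>0$. We know that $b_N\to\tau_+$. We claim that, for some fixed $\varepsilon>0$ and all small $\alpha$, the set $S'$ does not meet $(b_N,\tau_++\varepsilon)$.

Otherwise there are points $t_\alpha\in S'$ with $t_\alpha>b_N$ and $t_\alpha\to\tau_+$. By Lemma~\ref{flat},
\[
\xi(t_\alpha)\in\Sigma,\qquad\eta(t_\alpha)=\alpha,\qquad u(t_\alpha-)\le\sigma(\xi(t_\alpha)).
\]
After $t_\alpha$, replace $\xi$ by the flow of $X_0+\sigma X_1$, with $u=\sigma$ and $\eta=\alpha$. Since $\gamma>0$, the result is an $\alpha$-extremal on a fixed neighbourhood of $\tau_+$ in $\R$. These extremals converge to a curve in $\Sigma$. Then $(*)$ gives $b_N\ge t_\alpha$, a contradiction which proves the claim.

Decrease $\varepsilon$ so that \eqref{nf} holds, with $g>0$, for $|t-\tau_+|<\varepsilon$. Suppose that $\tau_+<1$ and that $b_N$ is not a Fuller point along some sequence $\alpha\to0$. By the claim, $u$ is constant just after $b_N$. By Lemma~\ref{exit}, it is a step function with at most one jump on $(b_N,\tau_++\varepsilon)$. The weak limit $u^*$ has the same form on $(\tau_+,\tau_++\varepsilon)$, so it does not chatter at $\tau_+$. This proves (c).

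\emph{Step 3: the limit profile at an extremum.} Let $\theta=\theta_i$, $b=b_{i-1}$ and $a=a_i$, with $1\le i\le N$. By symmetry assume $\ddot u^*(\theta)<0$. By Lemma~\ref{unif}, the obstacle system holds on a fixed neighbourhood of $\theta$, and there
\[
\frac d{dt}\gamma(\xi)=(X_0+uX_1)\gamma\to\ddot u^*\quad\mbox{uniformly}.
\]
So $g$ has a single zero $\theta_\alpha\to\theta$ near $\theta$, and $g(t)/(\theta_\alpha-t)$ lies between positive constants. By Step~1, $b\le\theta_\alpha\le a$.

Put $\ell=\alpha^{1/(2q+3)}$. Apply Lemma~\ref{est}(ii) on the intervals
\begin{equation}\label{ints}
(\theta_\alpha-3d,\ \theta_\alpha-d),\qquad L=\Gamma=d.
\end{equation}
Its hypothesis is $2\alpha\le\delta d^{2q+3}$, so it applies for all $d$ between a constant multiple of $\ell$ and a fixed small number. Hence $\theta_\alpha-b=O(\ell)$, and likewise $a-\theta_\alpha=O(\ell)$. Lemma~\ref{est}(i), with $L=\Gamma$ a large multiple of $\ell$, gives $W=O(\ell^2)$ on $[b,a]$.

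Rescale about $\theta_\alpha$ with this $\ell$ and $A=\ell^2$. By Lemma~\ref{cpt}(ii), every sequence has a limit $(Z,V)$ on $\R$, with $h=2$ and $g(s)=-cs$ for some $c>0$. We have $Z=0$ far to the left and $Z=2$ far to the right. The pair $(2-Z(-s),V(-s))$ is a solution with the same properties. Lemma~\ref{cpt}(i) therefore gives
\begin{equation}\label{sym}
V(-s)=V(s)\ \mbox{ a.e.},\qquad Z(0)=1.
\end{equation}
In particular, $\theta_\alpha-b$ and $a-\theta_\alpha$ are also bounded below by a positive multiple of $\ell$.

\emph{Step 4: no further accumulation points.} Suppose that $t_\alpha\in S'\cap(b,a)$ along a sequence. By symmetry assume $t_\alpha\le\theta_\alpha$, and let $(t_\alpha-\theta_\alpha)/\ell\to s_*$. Since $z(t_\alpha)\in\{0,2\alpha\}$, \eqref{sym} gives $s_*<0$. By Lemma~\ref{flat}, all $z_j$ vanish at $t_\alpha$, and $W(t_\alpha-)\le0$. Comparing $Z$ with the zero solution by Lemma~\ref{cpt}(i), we find $Z=0$ on $(-\infty,s_*]$. Thus $z=o(\alpha)$ and $\mu\ge0$ to the left of $t_\alpha$.

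Replace the solution by zero on $(t_\alpha,\theta_\alpha)$. This gives a solution with $\mu\ge0$, for which we may take $h=o(\alpha)$. Lemma~\ref{est}(ii) now applies on \eqref{ints} down to $d=|s_*|\ell/4$. It yields $z=0$ on $[b,t_\alpha]$, contrary to the maximality of the arc. Together with Steps 1--3, this proves (a). We also record that $\gamma\ne0$ at every $a_i$ and $b_i$.

\emph{Step 5: chattering at an extremum.} Let $q\ge2$, and suppose that $b$ is not a Fuller point along a sequence. By Step~4, $u$ is constant just after $b$. By Lemma~\ref{exit}, $W$ is decreasing on $(b,\theta_\alpha)$. So $V$ vanishes up to some negative point, and is nonincreasing between that point and $0$. Since $V$ is even, there is $r\ge0$ with
\[
(s^2-r^2)\,V(s)\ge0\quad\mbox{a.e.}
\]
On the other hand, $pV=(-1)^k(Z')^{(2q)}$, where $Z'$ has compact support and $2q>2$. Integration by parts gives $\int(s^2-r^2)V=0$. Hence $V=0$ and $Z'=0$, although $Z$ goes from $0$ to $2$. This contradiction, and the symmetric one for $a$, prove (b).
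\end{proof}

\begin{remark}
Optimality and (A0) were used only through Lemma~\ref{conv}. The theorem holds for any family of $\alpha$-extremals with $\eta(0)=\eta(1)=0$ which converges, as in that lemma, to an extremal satisfying (A1)--(A3).
\end{remark}

\subsection{Asymptotic Solution (near a Fuller Point)}

\begin{theorem}[Rate of accumulation]\label{rate}
In the setting of Theorem~\ref{main}, fix a small $\alpha>0$. If $q=1$, then $u$ has finitely many jumps in $I$. If $q\ge2$, let $t_1>t_2>\cdots$ be the distances from a Fuller point in $I$ to the jumps accumulating at it. Then
\begin{equation}\label{geo}
\liminf_{j\to\infty}\frac{t_{j+1}}{t_j}>0,\qquad\limsup_{j\to\infty}\frac{t_{j+q}}{t_j}<1.
\end{equation}
If $q=2$, then $t_{j+1}/t_j\to\rho=0.3194\ldots$, where $\rho+1/\rho=1+\sqrt6$.
\end{theorem}

\begin{proof}
Let $q\ge1$ and consider a Fuller point. By translation and symmetry it is $t=0$, with $g(0)>0$ and with jumps at the times $t_j\downarrow0$. All of $z_0,\dots,z_{2q}$ vanish at $0$, and $W(0+)=0$ as in Lemma~\ref{flat}. So the obstacle system holds near $0$, with $\mu\ge0$ and $z(t_j)=z_1(t_j)=0$ for large $j$.

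For $C_0\ge\sup g$, the function $W+C_0t$ is nonnegative and nondecreasing for $t>0$. Repeated integration turns $z(t_j)=0$ into $\int_0^{t_j}H_j(t)W(t)\,dt=0$, with $H_j(t)$ uniformly comparable to $(t_j-t)^{2q}$. Thus $\int_0^{t_j}H_j\,(W+C_0t)\,dt=O(t_j^{2q+2})$, and monotonicity gives
\begin{equation}\label{half}
|W|\le Ct_j\quad\mbox{on }(0,t_j/2].
\end{equation}
Rescale about $0$ with $A=\ell=t_j$. If $t_{j+1}/t_j\to0$ along a subsequence, the bound \eqref{half} extends to $(0,t_j)$. The limit on $[0,1]$ is then a polynomial of degree exactly $2k$, with a zero of order at least $2k-1$ at $0$ and a double zero at $1$. This is impossible, which proves the first inequality in \eqref{geo}.

With \eqref{half}, this gives $|W(t)|\le Ct$. So every sequence of these rescalings has a limit $Z$, with $h=\infty$, constant $g>0$, $Z=0$ on $(-\infty,0]$, and $Z(1)=Z'(1)=0$. The limit does not vanish on any interval $(0,r)$. Otherwise $z=o(t_j^{2k})$ on $(0,rt_j)$, and Lemma~\ref{est}(ii) would give $W=0$ on a subinterval, whereas $W$ is strictly decreasing between jumps. By Lemma~\ref{cpt}(i), it follows that
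\begin{equation}\label{order}
Z\mbox{ has no zero of order at least }k\mbox{ in }(0,\infty).
\end{equation}
For $q=1$ this fails at $s=1$, so there is no Fuller point. In general, if $t_{j+q}/t_j\to1$ along a subsequence, then $k$ zeros merge at $s=1$, contrary to \eqref{order}. This completes \eqref{geo}.

Now let $q=2$, so that $k=3$ and $Z\in C^4$. By \eqref{order}, $Z''>0$ at each positive zero. By \eqref{geo}, the zeros in $(0,1]$ form an infinite sequence $1=s_0>s_1>\cdots\to0$. Put $c_i=Z''(s_i)^{1/4}$. The functions $r\mapsto c_i^{-6}Z(s_i-c_ir)$, $r\ge0$, all solve the same obstacle system. They have the jet $(0,0,1)$ at $r=0$ and vanish for large $r$, so they coincide by Lemma~\ref{cpt}(i). Comparing their supports and their first positive zeros, we obtain $\rho\in(0,1)$ with
\[
s_i=\rho^i,\qquad Z(\rho s)=\rho^6Z(s)\quad(s\le1).
\]

To find $\rho$, use the variable $r=(1-s)/(1-\rho)$. Up to a positive factor, $Z$ becomes a function $Y$ with $Y(1+\rho r)=\rho^6Y(r)$ and
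\[
Y(r)=r^2(1-r)^2\,[\,E(1-r)+Fr-r(1-r)\,],\qquad0\le r\le1,
\]
for some constants $E$ and $F$. Continuity of the derivatives of orders $2$, $3$ and $4$ at $r=1$ gives
\[
F=\rho^4E,\qquad 1+3F-E=\rho^3(F-3E-1),\qquad 3+3F-2E=\rho^2(3+3E-2F).
\]
The first and third equations give $E=3/(2+5\rho^2+2\rho^4)$. With $w=\rho+1/\rho$, the second becomes
\[
3\,(w^3-w^2-2w-2)=(w-1)(2w^2+1),\quad\mbox{i.e.,}\quad(w+1)(w^2-2w-5)=0.
\]
Hence $w=1+\sqrt6$.

The limit measure has an atom at $s=\rho$. Otherwise, by self-similarity, $Z$ would be a nonzero polynomial on $(0,1)$ with infinitely many zeros. So some rescaled jump time tends to $\rho$. Rescaled jump times can only approach zeros of $Z$. At most one lies near each of $1$ and $\rho$, because $\hat z_2>0$ there. Therefore $t_{j+1}/t_j\to\rho$ along the subsequence, and hence along the whole sequence.
\end{proof}

\section{An Example}

Let the double integrator track a smooth function $r$ with $|\ddot r|<1$:
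\[
\min\ \frac12\int_0^1(x_1-r)^2\,dt+\alpha\tv(u),\qquad \dot x_1=x_2,\quad\dot x_2=u,\quad|u|\le1,
\]
with $(x_1,x_2)$ prescribed at both ends. Here $\ddot\phi=x_1-r$ and $\phi^{(4)}=u-\ddot r$. Thus $q=2$, $\kappa=1$, $\sigma=\ddot r$ and $W=u-\ddot r$.

\medskip\noindent\textbf{Creation.} Prescribe $(x_1,x_2)=(r,\dot r)$ at both ends. Suppose that $r'''$ is nonzero at $0$ and $1$ and has $N$ zeros, all simple. The unpenalized solution is the smooth function $u^*=\ddot r$. It is interior, so any multiplier has $\phi\equiv0$, and (A0) follows.

Theorem~\ref{main} gives $2N$ Fuller points, and here the outer ends are Fuller points too. Indeed, if $b_N$ were not one, then $u-\ddot r$ would be strictly decreasing on $(b_N,1)$ by Lemma~\ref{exit}. This is impossible, since $x_1-r$ has double zeros at $b_N$ and $1$. So every small penalty turns a smooth optimal control into one with exactly $2N+2$ Fuller points.

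\medskip\noindent\textbf{Persistence.} Take $r=ct^3$ with $0<c<1/6$, and move the initial state slightly away from the origin. As the perturbation tends to zero, the unpenalized extremals converge to the singular one, as in Lemma~\ref{conv}. The proof of the claim in Lemma~\ref{unif}, with $\alpha_n=0$, shows that they are eventually singular on $[1/3,2/3]$. Then (A0)--(A3) hold, with $\tau_->0$. So $u^*$ chatters at $\tau_-$, and for every small $\alpha$ the penalized control has a Fuller point near $\tau_-$.

\medskip\noindent\textbf{Fuller's case.} For $r=0$, Assumption (A3) fails, and so does the conclusion. Along any $\alpha$-extremal, $u$ is monotone near each time. On either side of that time, $u$ therefore vanishes identically or has a strict sign. In the latter case $\phi$ has at most four zeros there, since $\phi^{(4)}=u$. By Lemma~\ref{zero}, $S'$ is empty and $u$ has finitely many jumps. An arbitrarily small cubic reference can destroy this property, as we have just seen.

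\begin{remark}
A solution of $(\mathrm P_\alpha)$ has the least total variation among all admissible controls with the same terminal state, and every other such minimizer also solves $(\mathrm P_\alpha)$. Hence, once the state $\dot x_3=(x_1-ct^3)^2$ is added to the double integrator, there are targets for which every control of minimum total variation has infinitely many jumps. Without that state, and without control bounds, one switching suffices \cite{Kaya}.
\end{remark}

\section{Conclusion and Future Work}

Under (A0)--(A3), we have described the optimal control near a singular arc for every sufficiently small total variation penalty. It has finitely many pieces there when the order is one. For every higher order, chattering junctions persist and each extremum of the singular control produces two new ones. For order two, the jumps accumulate with Robbins' ratio.

Our results do not cover several inputs, degenerate extrema, or arcs whose order is only local in the sense of \cite{ZTC}. For $q\ge3$ we have proved geometric accumulation, but not the existence of a limiting ratio. It would also be useful to build the ratio for $q=2$ into a shooting method for the penalized problem.

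\end{document}
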